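# Time-averaged displacement of the two-dimensional one-component plasma and a logarithmic fourth-order phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time average of the mean radial displacement of $N$ planar Dyson Brownian particles in a harmonic trap. The observation time and then $N$ tend to infinity, at fixed inverse temperature $\beta$. At a single time, the fourth derivative of the cumulant generating function is known to jump at the ground state $s=0$. We prove that for the time average the singularity is instead $\frac18s^4\log|s|$, at every $\beta>0$. We find the generating function in closed form, exactly for $\beta\le2\sqrt2$ and up to $O(s^4)$ for all $\beta$. For $\beta>4$ this error term cannot be improved. The variational problem is not convex, and we solve it through a sharp lower bound on the mean squared Coulomb force. For smooth radial observables supported in the punctured unit disk, and $\beta\le2\sqrt2$, we also find the exact tilt at which the rotationally symmetric solution first fails.

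## Introduction

The two-dimensional one-component plasma (2D-OCP) consists of $N$ charges $z_j\in\mathbb C$ with law $\mathbb P_\beta\propto e^{-\beta H}$, where

$$H=-\sum_{j<k}\log|z_{jk}|+\frac N2\sum_jr_j^2,\qquad z_{jk}=z_j-z_k,\quad r_j=|z_j|.$$

This is the stationary law of the 2D Dyson Brownian motion

$$dz_j=-\frac1N\nabla_jH\,dt+\sqrt{\frac2{\beta N}}\,dB_j,\tag{1}$$

which neither collides nor explodes for any $\beta>0$ [1, Theorem 1.1].

Cunden, Maltsev and Mezzadri [2] computed the scaled cumulant generating function (GF) $J(s)$ of $\Delta_N=N^{-1}\sum_jr_j$ under $\mathbb P_\beta$. It is explicit and independent of $\beta$. Its only singular term is $-s|s|^3/48$, which reflects the opening of a hole in the plasma for $s<0$. They noted that this gives large deviations for Dyson Brownian particles observed at one instant. Here we determine how far these conclusions extend to particles observed over a long time.

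The static problem has since been treated for other radial moments [3], and cumulants have been studied without rotational invariance [4]. Dynamical large deviations have been computed for repelling particles on the line [5, 6], and studied for a planar Dean–Kawasaki equation with Coulomb interaction [7]. We know of no earlier computation of the long-time GF of $\Delta_N$.

The main difficulty is the loss of convexity. The static problem minimizes the electrostatic energy, whose minimizer is unique and hence radial. The dynamical problem minimizes the mean squared force, which is cubic in the charge density. For some radial observables the best radial density is not optimal.

## Results

Start (1) from $\mathbb P_\beta$ and set

$$K_{N,\beta}(s)=-\lim_{T\to\infty}\frac1{\beta N^2T}\log\mathbb E\exp\Big(-\beta N^2s\int_0^T\Delta_N(t)\,dt\Big).\tag{2}$$

Let $R=R(s)$ be the positive root of $R^4+2sR^3=1$, and define

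$$K(s)=\frac{R^2-1}4+\frac{11sR}{12}-\frac{s^2}{24}+\frac{s^3}{8R}+\frac{s^4}8\log\frac{2|s|R^3}{(1+R^2)^2}.\tag{3}$$

**Theorem 1.** *(a) For every $\beta>0$ there is $C_\beta<\infty$ such that, for all $s\in\mathbb R$,*

$$K(s)-C_\beta s^4\le\liminf_{N\to\infty}K_{N,\beta}(s)\le\limsup_{N\to\infty}K_{N,\beta}(s)\le K(s).$$

*(b) If $\beta\le2\sqrt2$, then $K_{N,\beta}(s)\to K(s)$ for all $s$.*

*(c) If $\beta>4$, there is $c_\beta>0$ such that, for all $s<0$,*

$$\limsup_{N\to\infty}K_{N,\beta}(s)\le K(s)-c_\beta\min(s^4,s^{-2}).$$

The function $R(s)=1-s/2+3s^2/8-s^3/4+\cdots$ is real analytic. Hence, at every temperature, both limits in (a) have the expansion

$$\frac23s-\frac14s^2+\frac14s^3+\frac18s^4\log|s|+O(s^4).$$

No limiting GF can therefore have a bounded fourth derivative near $0$, as $J$ does. In case (b), which includes the Ginibre value $\beta=2$, the fourth derivative is $3\log|s|+O(1)$. Parts (a) and (c) show that independence of $\beta$ holds through the logarithmic term and fails at the next order.

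The key step is the following inequality. Call a positive measure *regular* if it has a bounded, compactly supported density. For such a measure put

$$F_\nu(z)=\int\frac{d\nu(w)}{z-w},\qquad I(\nu)=\int|F_\nu|^2d\nu .$$

**Theorem 2.** *Let $V(r)\ge0$ be continuous, and suppose that*

$$\Phi(\sigma)=\inf_{r>0}\big[V(r)+\sigma^2/r^2\big]$$

*is convex in $\log\sigma$. Then every regular $\nu$ of mass $M$, radial or not, satisfies*

$$I(\nu)+\int V(|z|)\,d\nu\ge\int_0^M\Phi(m)\,dm.\tag{4}$$

For radial $\nu$, Gauss' law gives $|F_\nu|=m/r$, where $m$ is the charge within radius $r$. The right side of (4) is thus the value obtained by placing each shell $dm$ at its best radius. For example, $V=2r$ and a dilation give $I(\nu)(\int|z|\,d\nu)^2\ge27/125$ for regular probability measures. The profile $m=r^{3/2}$, truncated near the origin, shows that the constant is sharp.

The convexity hypothesis cannot be dropped. Let $f\not\equiv0$ be smooth and radial, with compact support in $\{0<|z|<1\}$. Define $K^f_{N,\beta}$ by (2) with $N^{-1}\sum_jf(z_j)$ in place of $\Delta_N$, and put

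$$K^f(s)=\int_0^1\min_{r>0}\Big[\frac14\Big(r-\frac mr\Big)^2+sf(r)\Big]dm,\qquad \mathcal J=\{s:\ 1+s\nabla^2f\ge0\text{ everywhere}\}.\tag{5}$$

The set $\mathcal J$ is a compact interval with $0$ in its interior.

**Theorem 3.** *If $\beta\le2\sqrt2$ and $s\in\mathcal J$, then $K^f_{N,\beta}(s)\to K^f(s)$. If $s\notin\mathcal J$ is sufficiently close to $\mathcal J$, then $\limsup_NK^f_{N,\beta}(s)<K^f(s)$ for every $\beta>0$.*

The failure is caused by non-radial densities and has no static counterpart. The static density is $(2+s\nabla^2f)/2\pi$ on the unit disk throughout the doubled interval $2\mathcal J$.

## Derivation

*Variational formula.* Write $\mu_N=N^{-1}\sum_j\delta_{z_j}$ and $F_j=\sum_{k\ne j}1/z_{jk}$. A *state* is a real, smooth, $L^2$-normalized function $\psi$ on $\mathbb C^N$ with compact support away from collisions. Angle brackets denote averages against $\psi^2$. Throughout, $\chi$ is a smooth nonincreasing function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

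The process is reversible, so the Feynman–Kac formula expresses (2) as a principal eigenvalue [8]:

$$K_{N,\beta}(s)=\inf_{\int g^2d\mathbb P_\beta=1}\int\Big(\frac{|\nabla g|^2}{\beta^2N^3}+s\Delta_Ng^2\Big)d\mathbb P_\beta .$$

Substitute $\psi\propto ge^{-\beta H/2}$. Away from collisions, $\nabla^2H=2N^2$ and

$$|\nabla H|^2=N^2\sum_jr_j^2-N^2(N-1)+\sum_j|F_j|^2 .$$

With $V=(r+2s)^2$ this gives

$$4K_{N,\beta}(s)=\Lambda_N-1-4s^2+\frac{1-4/\beta}N,\tag{6}$$

where

$$\Lambda_N=\inf_\psi\Big[\mathcal E_\beta(\psi)+\Big\langle\int V\,d\mu_N\Big\rangle\Big],\qquad 
\mathcal E_\beta(\psi)=\frac1{N^3}\Big[\frac4{\beta^2}\int|\nabla\psi|^2+\Big\langle\sum_j|F_j|^2\Big\rangle\Big].$$

Let $\kappa$ be the inverse circumradius of a triple of points, set to zero for degenerate triples. Melnikov's identity [9] states that the sum of $1/(z_{12}\overline{z_{13}})$ over the six permutations of three distinct points is $\kappa^2$. Hence, as in the many-particle Hardy inequalities of [10],

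$$\sum_j|F_j|^2=\sum_{j\ne k}|z_{jk}|^{-2}+\frac16\sum_{j,k,l}\kappa(z_j,z_k,z_l)^2,\qquad I(\nu)=\frac16\iiint\kappa^2d\nu^{\otimes3}.\tag{7}$$

We use the last formula to define $I$ for all finite measures. It is monotone and weakly lower semicontinuous.

*Upper bound.* Every regular probability measure $\nu$ satisfies

$$\limsup_N\Lambda_N\le I(\nu)+\int V\,d\nu.\tag{8}$$

By approximation we may assume that its density is $u^2$, with $u\in C_c^\infty$. Take

$$\psi\propto\prod_ju(z_j)\prod_{j<k}\big[1-\chi(N^2|z_{jk}|)\big].$$

The normalizing constant tends to $1$, and $\int|\nabla\psi|^2=O(N^2)$. The pair sum in (7) has mean $O(N^2\log N)$. The triple term has mean at most $(1+o(1))N^3I(\nu)$. This proves (8).

The radius $r(m)$ attaining $\Phi(m)$ is determined by

$$m^2=r^4+2sr^3,\qquad r>r_0:=\max(0,-2s).\tag{9}$$

The part $\alpha\le m\le1$ of this radial profile is regular. Normalizing it and letting $\alpha\to0$ in (8) gives

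$$\limsup_N\Lambda_N\le\Lambda:=\int_0^1\Phi(m)\,dm .$$

We check that $k(s):=(\Lambda-1-4s^2)/4$ equals (3). We have $k=\int_0^1\phi(m,s)\,dm$, with $\phi=\min_r[\frac14(r-m/r)^2+sr]$. Therefore

$$k'=\int_0^1r(m)\,dm=R-\int_{r_0}^Rr\sqrt{r^2+2sr}\,dr=\frac{2R}3-\frac s6+\frac{s^2}{2R}+\frac{s^3}2\log\frac{2|s|R^3}{(1+R^2)^2}.$$

The homogeneity $\phi(\lambda^2m,\lambda s)=\lambda^2\phi(m,s)$ gives $4k=2\phi(1,s)+sk'$. Since $2\phi(1,s)=R^2-1+3sR$, we get $k=K$. This proves the upper bound in Theorem 1(a).

*The force inequality.* We prove Theorem 2 with a remainder term that will be needed later. The theorem itself is the case $\theta=0$.

**Lemma 1.** *Let $\theta\ge0$, and let $p(r)>0$ be continuous on $(0,\infty)$, with $p/r^2$ bounded above and below by positive constants. Let $h$ be continuous and nondecreasing on $[0,\infty)$, and convex in $\log\sigma$. Suppose that*

$$V(r)+\frac{\sigma^2}{r^2}-\frac{\theta}{p(r)}\big(\sigma-p(r)\big)^2\ge h(\sigma)+2\theta\sigma\qquad(r>0,\ \sigma\ge0).\tag{10}$$

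*Then every regular $\nu$ of mass $M$ satisfies*

$$\int\Big[V+|F_\nu|^2-\frac\theta p|zF_\nu-p|^2\Big]d\nu\ge\int_0^M\big(h(m)+2\theta m\big)\,dm.$$

*Proof.* Take distinct nonzero points $z_1,\dots,z_n$ and put $q=M/n$. We use Calogero's matrix representation of differentiation [11]. On polynomials of degree less than $n$, in the basis $\prod_{l\ne k}(z-z_l)$, the operator $qz\,d/dz$ has matrix

$$A_{jj}=qz_jF_j,\qquad A_{jk}=qz_j/z_{jk}\quad(j\ne k).$$

Its eigenvalues are $0,q,\dots,(n-1)q$, wherever the points are.

Weyl's inequality [12] states that, for $h$ as above, the sum of $h$ over the singular values $\sigma_i$ of a matrix is at least its sum over the moduli of the eigenvalues. So $\sum_ih(\sigma_i)\ge\sum_{k<n}h(qk)$.

Diagonalizing $AA^*$ gives $\sum_k|A_{jk}|^2=\sum_i\pi_{ji}\sigma_i^2$, with $\pi$ doubly stochastic. Hypothesis (10) reads $V-\theta p+(r^{-2}-\theta/p)\sigma^2\ge h(\sigma)$. Apply it at $(r_j,\sigma_i)$, multiply by $q\pi_{ji}$ and sum:

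$$q\sum_j\Big[(V-\theta p)(r_j)+\Big(1-\frac{\theta r_j^2}{p(r_j)}\Big)q^2\Big(|F_j|^2+\sum_{k\ne j}|z_{jk}|^{-2}\Big)\Big]\ge q\sum_{k<n}h(qk).$$

Now sample the points independently from $\nu/M$. With probability tending to one, all their distances exceed $n^{-2}$. Once the kernels are truncated at that distance, both $|qF_j-F_\nu(z_j)|^2$ and $q^2\sum_k|z_{jk}|^{-2}$ have mean $O(n^{-1}\log n)$. Passing to the limit in probability gives

$$\int\big[V-\theta p+(1-\theta r^2/p)|F_\nu|^2\big]d\nu\ge\int_0^Mh .$$

Finally add the identity $2\theta\int zF_\nu\,d\nu=\theta M^2$, which follows by symmetrization. ∎

For $V=(r+2s)^2$, equation (9) gives $m\Phi'(m)=2m^2/r^2=2(r^2+2sr)$, which increases with $m$. So Theorem 2 applies for every $s$.

## The case $\beta\le2\sqrt2$

Theorem 2 is false for singular measures, since $I$ vanishes on any measure carried by a line. We must show that the gradient term in $\mathcal E_\beta$ makes up the difference.

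Say that states $\psi_N$ *concentrate* on $\mu$ if $\mu_N\to\mu$ weakly, in probability under $\psi_N^2$. Along any subsequence, we may pass to a further one on which almost minimizing states concentrate.

To see this, take test functions $g_k$ dense in $C_0(\mathbb C)$, and $\omega\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\omega(t-n)^2=1$. The functions $\prod_{k\le L}\omega(L\int g_k\,d\mu_N-n_k)$ have squares summing to one, and squared gradients summing to $O_L(1/N)$. Multiply an almost minimizing state by each of them. If $L\to\infty$ slowly, one of the normalized pieces is still almost minimizing. On its support, $\int g_k\,d\mu_N$ varies by at most $2/L$ for $k\le L$. The bound on $\langle\int V\,d\mu_N\rangle$ gives tightness and a limit $\mu$ with finite second moment.

**Lemma 2.** *Let $\beta\le2\sqrt2$. Suppose that $\psi_N$ concentrate on a probability measure $\mu$ with finite second moment, and that $\mathcal E_\beta(\psi_N)\to E<\infty$. Then $\mu$ has no atoms. Moreover, there are regular $\nu_i$ with $\limsup_iI(\nu_i)\le E$ and $\int g\,d\nu_i\to\int g\,d\mu$ for every continuous $g=O(1+r^2)$.*

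Lemma 2 and Theorem 2 give $E+\int V\,d\mu\ge\Lambda$. Hence $\liminf\Lambda_N\ge\Lambda$, which is Theorem 1(b).

*Proof. Step 1: local bounds.* For weights $a_j=a(z_j)\in[0,1]$, put $F_j^a=\sum_{k\ne j}a_k/z_{jk}$ and

$$U(a)=\sum_ja_j|F^a_j|^2=\sum_{j\ne k}a_ja_k^2|z_{jk}|^{-2}+\frac16\sum_{j,k,l}a_ja_ka_l\kappa^2 .$$

This is increasing in $a$ and superadditive over disjoint supports.

Suppose that $a$ vanishes outside a disk $B(x,\rho)$ and that $S=\sum a_j\ge1$. Then $\sum_ja_j(z_j-x)F_j^a\ge S(S-1)/2$, so Cauchy–Schwarz gives

$$U(a)\ge S(S-1)^2/4\rho^2.\tag{11}$$

It follows that $\sum\mu(B_i)^3\le4E\rho^2$ for disjoint open disks of radius $\rho$. In particular $\mu$ has no atoms. The disks of radius $2\rho$ centred on $\rho\mathbb Z^2$ split into $16$ disjoint families, so

$$\int\mu(B(x,\rho))^2d\mu(x)\le256E\rho^2.\tag{12}$$

Also $I(\mu)\le E$, by (7).

For compactly supported $\nu$, let $G(\nu)$ be the supremum of all the numbers

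$$\frac{\nu(B(x,\rho))^3}{4\rho^2}\qquad\text{and}\qquad 2\iint_{z\ne w}\big(b(z)-b(w)\big)\operatorname{Re}\frac{e^{i\varphi}}{z-w}\,d\nu\,d\nu-2\int b^2d\nu,$$

over open disks, angles $\varphi$ and real $b\in C_c^\infty$. We claim that for $a\in C_c^\infty$,

$$\liminf_N\frac1{N^3}\Big[\frac12\sum_j\int a_j|\nabla_j\psi_N|^2+\langle U(a)\rangle\Big]\ge G(a\mu).\tag{13}$$

For the first family of numbers this follows from (11). For the second, rotate so that $\varphi=0$, and write $x_j=\operatorname{Re}z_j$ and $X_j=\operatorname{Re}F_j^a$. The three-body terms of $\sum_ja_j(F_j^a)^2$ cancel by partial fractions, leaving $\sum_{j\ne k}a_j^2a_kz_{jk}^{-2}$. Since $|F|^2=2(\operatorname{Re}F)^2-\operatorname{Re}F^2$, we obtain

$$U(a)=\sum_j\big(2a_jX_j^2+a_j^2\,\partial_{x_j}X_j\big).$$

Let $Y_j=X_j-Nb(z_j)$. Replacing $\partial_{x_j}X_j$ by $\partial_{x_j}Y_j$ changes the sum by $O(N^2)$. Symmetrization shows that $\sum_j(\partial_{x_j}a_j^2)Y_j=O(N^2)$. Now integrate by parts and use

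$$2a_j^2|Y_j\psi\,\partial_{x_j}\psi|\le\tfrac12a_j(\partial_{x_j}\psi)^2+2a_jY_j^2\psi^2 .$$

The bracket in (13) is then at least $2\langle\sum_ja_j(X_j^2-Y_j^2)\rangle-O(N^2)$. The first term equals $N^3$ times the mean of the second test expression at $a\mu_N$. Its kernel is bounded, and continuous off the diagonal. Since $\mu$ has no atoms, (13) follows.

*Step 2: measures on a line.* Let $\nu$ be a compactly supported probability measure on $\mathbb R$ with $G(\nu)<\infty$. We show that it is a weak limit of regular probability measures with $\limsup I\le G(\nu)$. The first half of the argument is familiar from free Fisher information [13].

By the Riesz representation theorem there is $\xi\in L^2(\nu)$ with $2\|\xi\|^2\le G(\nu)$ and

$$\iint\frac{b(x)-b(y)}{x-y}\,d\nu\,d\nu=2\int\xi b\,d\nu .$$

Taking $b(x)=1/(z-x)$ gives $F_\nu^2=2F_{\xi\nu}$ off the real axis. Write $F_\nu(x+it)=u-i\pi\varrho$, where $\varrho=P_t*\nu$ is the Poisson integral. Imaginary parts give $u\varrho=P_t*(\xi\nu)$, and hence $u^2\varrho\le P_t*(\xi^2\nu)$. Cauchy's theorem gives $\int F_\nu(x+it)^3dx=0$. Therefore

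$$\frac{\pi^2}3\int\varrho^3=\int u^2\varrho\le\frac12G(\nu).$$

Letting $t\to0$ and truncating, we approximate $\nu$ by smooth compactly supported probability densities $\varrho$ with $\limsup\frac{2\pi^2}3\int\varrho^3\le G(\nu)$.

Spread such a density uniformly over the strip $0<\operatorname{Im}z<\varepsilon$. As $\varepsilon\to0$, the field at height $\varepsilon v$ tends boundedly to $u-i\pi(2v-1)\varrho$, where $u$ is now the principal value transform of $\varrho$. So $I$ tends to $\int u^2\varrho+\frac{\pi^2}3\int\varrho^3=\frac{2\pi^2}3\int\varrho^3$, as required.

*Step 3: one square.* For each $\delta\in(0,1)$ there is $A_\delta$ with the following property. Let $\nu$ be a finite measure on a square of side $\varepsilon$. One can discard at most a fraction $\delta$ of its mass, and move the rest by at most $\delta\varepsilon$, to obtain a regular $\tilde\nu$ with

$$I(\tilde\nu)\le(1+\delta)G(\nu)+A_\delta I(\nu).\tag{14}$$

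Both $G$ and $I$ scale as mass$^3$/length$^2$, so we may take unit mass and side. Suppose that $\nu_n$ is a counterexample with $A_\delta=n$. Convolution at scale $\delta$ is an allowed choice and gives $I(\tilde\nu_n)\le C_\delta$. Hence $G(\nu_n)\le C_\delta$ and $I(\nu_n)\to0$.

Pass to a weakly convergent subsequence. Its limit $\nu$ has no atoms, and so $\frac14\le G(\nu)\le\liminf G(\nu_n)$. Also $I(\nu)=0$, so $\nu$ is carried by a line. Step 2 gives a regular probability measure $\lambda$ within Prokhorov distance $\delta/2$ of $\nu$, with $I(\lambda)<(1+\delta)G(\nu)$.

For large $n$, Strassen's theorem [14] couples $\nu_n$ and $\lambda$ so that the distance exceeds $\delta$ with probability at most $\delta$. Discarding that event gives an allowed $\tilde\nu_n\le\lambda$ satisfying (14), a contradiction.

*Step 4: gluing.* Fix a small $\eta>0$ and $\delta<\eta/8$. Averaging over translates of a grid, choose squares $Q$ of side $\varepsilon$, at mutual distance at least $\eta\varepsilon$, inside a disk that depends only on $\eta$ and $\mu$. Choose them, and smooth weights $a_Q$ supported in $Q$, so that the measures $\mu_Q=a_Q\mu$ have total mass at least $1-3\eta$.

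Let $I_\times$ be the part of $I(\sum\mu_Q)$ coming from triples not all in one square. Since $4/\beta^2\ge\frac12$, equations (7) and (13) give

$$E\ge I_\times+\sum_QG(\mu_Q).$$

Apply Step 3 to each $\mu_Q$ and put $\tilde\nu=\sum\tilde\mu_Q$. As $I(\mu)<\infty$, we have $\sum_QI(\mu_Q)\to0$ when $\varepsilon\to0$.

It remains to control $I_\times$ under displacements of size $t=\delta\varepsilon$; estimates of this kind are standard for curvature [15]. Label a contributing triple so that $|x-y|$ is its shortest side. Then $|x-z|\ge\eta\varepsilon/2$. The formula $\kappa=2|\sin\angle yxz|/|y-z|$ shows that $\kappa$ changes by at most $C\min(1,t/|x-y|)/|x-z|$. By (12) and the layer-cake formula,

$$\Big\|\int\min\Big(1,\frac{t^2}{|x-y|^2}\Big)d\mu(y)\Big\|_{L^2(\mu)}\le C\sqrt E\,t,\qquad 
\Big\|\int_{|x-z|\ge\eta\varepsilon/2}\frac{d\mu(z)}{|x-z|^2}\Big\|_{L^2(\mu)}\le\frac{C\sqrt E}{\eta\varepsilon}.$$

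So the squared change of $\kappa$ has integral at most $CE\delta/\eta$. Altogether,

$$\limsup_{\varepsilon\to0}I(\tilde\nu)\le E\big(1+\delta+C\sqrt{\delta/\eta}\big).$$

Let $\varepsilon$, then $\delta$, then $\eta$ tend to zero. The discarded mass and the displacements vanish, which gives the stated convergence of integrals. ∎

## Arbitrary temperature

For larger $\beta$, Lemma 2 controls only a fraction of the energy. We compensate with a stability form of Theorem 2, whose constant can be taken arbitrarily close to one. Here $V=(r+2s)^2$.

**Lemma 3.** *Let $0<\theta_0<1$. There is $C=C(\theta_0)$ such that for each $s\neq0$ there is a Lipschitz map $e:\mathbb C\to\mathbb C$, with $|e|^2=r^2+2sr$ for large $r$, for which every regular $\nu$ of mass $M$ satisfies*

$$I(\nu)+\int V\,d\nu-\theta_0\int|F_\nu-e|^2d\nu\ge\int_0^M\Phi-Cs^4.\tag{15}$$

*Proof.* Scaling lengths by $|s|$ and masses by $s^2$ multiplies every term by $s^4$. So we may take $s=\pm1$. Fix $\theta\in(\theta_0,1)$.

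By (9), as $\sigma\to\infty$,

$$\Phi'(\sigma)=2\sqrt{1+2s/r(\sigma)}=2+O(\sigma^{-1/2}),\qquad\Phi''(\sigma)=O(\sigma^{-3/2}).$$

For large $r$, put $m=m(r)=r\sqrt{r^2+2sr}$. Then

$$V(r)+\frac{\sigma^2}{r^2}-\Phi(\sigma)=\frac{(\sigma-m)^2}{r^2}-\big[\Phi(\sigma)-\Phi(m)-\Phi'(m)(\sigma-m)\big].$$

The bracket is $O(m^{-3/2})(\sigma-m)^2$, uniformly in $\sigma\ge0$. This follows from Taylor's formula when $\sigma\ge m/2$, and from $\Phi(\sigma)=2\sigma+O(1+\sqrt\sigma)$ otherwise. Since $m/r^2\to1$, there is $r_1$ such that for $r\ge r_1$ the right side is at least $\theta(\sigma-m)^2/m$, and also $\theta_0\le\theta r^2/m\le(1+\theta)/2$.

Set $p=m(r)$ for $r\ge r_1$, and $p=m(r_1)r^2/r_1^2$ for $r<r_1$. In the second range the left side of (10) is at least $(1-\theta)\sigma^2/2r_1^2-m(r_1)$, which exceeds $\Phi(\sigma)$ for large $\sigma$. So there are $A$ and $\sigma_1$ such that, for all $r$, the left side of (10) is at least $\Phi(\sigma)-A\mathbf 1_{\sigma\le\sigma_1}$.

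Put $h_0=\Phi-2\theta\sigma$. Enlarge $\sigma_1$ so that $h_0'\ge0$ and $(\sigma\partial_\sigma)^2h_0\ge(1-\theta)\sigma$ for $\sigma\ge\sigma_1$. Define

$$h(\sigma)=h_0(\max(\sigma,\sigma_1))-\Big(A+2\max_{[0,\sigma_1]}|h_0|\Big)\chi(\sigma/\sigma_2).$$

The second logarithmic derivative of the last term is bounded independently of $\sigma_2$, and it vanishes for $\sigma<\sigma_2$. For large $\sigma_2$, therefore, $h$ is nondecreasing and convex in $\log\sigma$. It satisfies (10), and $\int_0^\infty|h-h_0|<\infty$. Lemma 1 now gives (15) with $e=p/z$. ∎

*Proof of the lower bound in Theorem 1(a).* The case $s=0$ is trivial. Let $\beta^2>8$ and $\theta_0=1-8/\beta^2$, so that

$$\mathcal E_\beta=(1-\theta_0)\,\mathcal E_{2\sqrt2}+\theta_0N^{-3}\Big\langle\sum_j|F_j|^2\Big\rangle .$$

Expanding $|F_j-Ne(z_j)|^2\ge0$ gives

$$N^{-3}\sum_j|F_j|^2\ge\mathcal B(\mu_N)-\int|e|^2d\mu_N,\qquad \mathcal B(\nu)=\operatorname{Re}\iint_{z\ne w}\frac{\bar e(z)-\bar e(w)}{z-w}\,d\nu\,d\nu .$$

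The functional $\mathcal B$ is weakly continuous at measures without atoms, and $V-\theta_0|e|^2$ is bounded below.

Take almost minimizing states that concentrate, along a subsequence realizing $\liminf\Lambda_N$. Apply Lemma 2 to their energies $\mathcal E_{2\sqrt2}$. This yields

$$\liminf_N\Lambda_N\ge\limsup_i\Big[(1-\theta_0)I(\nu_i)+\theta_0\mathcal B(\nu_i)+\int(V-\theta_0|e|^2)\,d\nu_i\Big].$$

The bracket is the left side of (15). Hence $\liminf\Lambda_N\ge\Lambda-Cs^4$. ∎

## The case $\beta>4$

We now prove Theorem 1(c). For $s<0$ the profile (9) has a hole of radius $r_0=-2s$. We lower the energy by placing some of the charge in a ring of width $O(1/N)$ on the rim of this hole.

*The ring alone.* A thin radial annulus of unit radius and unit mass has $I\approx\int_0^1m^2dm=\frac13$. We construct states that do better. Put

$$W=\frac{(r-1)^2}{2\tau},\qquad H_\tau=-\sum_{j<k}\log|z_{jk}|+N\sum_jW(z_j),\qquad Z(\tau)=\int e^{-\beta H_\tau}.$$

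For $\psi=g\prod_{j<k}|z_{jk}|^{\beta/2}$, integration by parts gives

$$N^3\mathcal E_\beta(\psi)=\frac4{\beta^2}\int|\nabla g|^2\prod_{j<k}|z_{jk}|^\beta .$$

At fixed $N$, cutting off collisions at distance $\ell$ changes this by $O(\ell^\beta)$, so $g$ need not vanish there. In particular $\psi_\tau\propto e^{-\beta H_\tau/2}$ satisfies

$$\mathcal E_\beta(\psi_\tau)=\Big\langle\int|\nabla W|^2d\mu_N\Big\rangle=\frac2{\beta N^2}\frac{d}{d\tau}\log Z(\tau).\tag{16}$$

We claim that, uniformly for $N^{-1}\le\tau\le N^{-1/2}$,

$$\log Z(\tau)=\frac{\beta N^2\tau}6+\Big(1-\frac\beta4\Big)N\log\tau+\frac\beta4N\log N+O(N).\tag{17}$$

The coefficient $1-\beta/4$ is the familiar one from the static free energy [3].

The equilibrium measure $\mu_\tau$ has enclosed charge $r(r-1)/\tau$ on an annulus $\Sigma$ with inner radius $1$. The width of $\Sigma$ is comparable to $\tau$, and the density is comparable to $1/\tau$. The mean-field energy is

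$$\mathcal H=\int_0^1(W-m\log r)\,dm=-\tau/6+O(\tau^2).$$

The effective potential $\zeta$, normalized to vanish on $\Sigma$, satisfies $\zeta'=W'-m/r$. Hence $\zeta\ge\operatorname{dist}(\cdot,\Sigma)^2/2\tau$.

For the upper bound on $Z$ we use Onsager's smearing argument; see [16, Lemma 3.4]. Spread each charge over a circle of radius $\ell=\sqrt{\tau/N}$. Newton's theorem gives

$$H_\tau\ge N^2\mathcal H+N\sum_j\zeta(z_j)+\mathcal D+\frac N2\log\ell-CN^2\ell^2/\tau,\tag{18}$$

where $\mathcal D\ge0$ is the Coulomb energy of the smeared charges minus $N\mu_\tau$. Since $\int e^{-\beta N\zeta}\le C\tau$, the upper bound in (17) follows.

For the lower bound, cut $\Sigma$ into $N$ cells of $\mu_\tau$-mass $1/N$ and diameter $O(\ell)$, using $\lceil\sqrt{N\tau}\rceil$ concentric layers. Put one independent particle in each cell, distributed as $N\mu_\tau$ there. The mean of $H_\tau$ is at most $N^2\mathcal H+\frac N2\log(C\ell)$. After the labels are permuted at random, the entropy is $N\log\tau+O(N)$. Jensen's inequality completes the proof of (17).

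Apply the mean value theorem to (16) on $[1/N,L/N]$. For some $\tau$ in this interval,

$$\mathcal E_\beta(\psi_\tau)\le\frac13+\frac{2[(1-\beta/4)\log L+C]}{\beta(L-1)}=:\frac13-\gamma .$$

Here $C$ does not depend on $L$. As $\beta>4$, we can fix $L$ so that $\gamma>0$.

By (17) and (18), with probability tending to one we have $\mathcal D\le N^{3/2}$ and $|r_j-1|\le N^{-1/4}$ for all $j$. Hence these states concentrate on the uniform measure on the unit circle. We may also multiply them by $\prod_j\chi(N^{1/4}|r_j-1|)$, at a cost $o(1)$ in $\mathcal E_\beta$.

*The ring on the rim.* Put $\lfloor\alpha N\rfloor$ particles in this state, dilated to radius $r_0$. Put the others in the state used for (8), approximating the part $m\ge\alpha$ of the profile (9). The two supports are separated, so mixed pairs contribute $O(N^2)$ to (7).

On mixed triples $\kappa$ is bounded, and continuous off the diagonals. Their contribution therefore converges, and its limit can be computed by slightly thickening the ring and using Gauss' law. Since $V(r_0)=0$, we find

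$$\limsup_N\Lambda_N\le\Lambda-\frac{\gamma\alpha^3}{r_0^2}+\int_0^\alpha\Big[\frac{m^2}{r_0^2}-\Phi(m)\Big]dm .$$

Now $\Phi(m)\ge m^2/r(m)^2$, and (9) gives $r(m)-r_0\le m^2/r_0^3$. So the integral is at most $2\alpha^5/5r_0^6$. Choosing $\alpha=\min(\frac12,\sqrt\gamma\,r_0^2)$ gives $\limsup\Lambda_N\le\Lambda-3\gamma\alpha^3/5r_0^2$. This is Theorem 1(c). ∎

## Role of the rotational symmetry

We finish with Theorem 3. Take $V=r^2+4sf+c$, with $c$ chosen so that $V\ge0$. Formula (6) holds with $c$ in place of $4s^2$, and $4K^f=\int_0^1\Phi-1-c$.

If $s\in\mathcal J$, then $V$ is subharmonic, so $V(e^u)+e^{2t-2u}$ is jointly convex in $(u,t)$. Its infimum $\Phi(e^t)$ is therefore convex. For $\beta\le2\sqrt2$, Theorem 2 and Lemma 2 give $\liminf K^f_{N,\beta}\ge K^f$.

The optimal radial profile has enclosed charge $m=rg(r)$, where $g=\sqrt{rV'/2}$ is the field strength. For $s\in\mathcal J$, the function $g$ is positive and nondecreasing on $r>0$, and it equals $r$ near $0$ and near $1$. So the density $\varrho=(g'+g/r)/2\pi$ is bounded above and below on the unit disk. By compactness of the support of $f$, this remains true for $s$ near $\mathcal J$. Now (8) gives $\limsup K^f_{N,\beta}\le K^f$, which proves the first assertion.

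If $s\notin\mathcal J$ is close to $\mathcal J$, then $g'<0$ on some annulus. Let $v=v_0(r)\cos k\varphi$, with $v_0\not\equiv0$ smooth and supported in that annulus. For small $t$, the function $\varrho+t\nabla^2v/2\pi$ is a probability density, with field $g\hat r+t\nabla v$.

By angular averaging, $\int V\,d\nu$ is unchanged and $I$ has no term linear in $t$. An integration by parts shows that the coefficient of $t^2$ in $I$ is

$$\int\varrho|\nabla v|^2+\frac1\pi\int g\,v_r\nabla^2v=\frac1\pi\int\Big(\frac gr\,v_r^2+g'\,\frac{v_\varphi^2}{r^2}\Big).$$

This is negative for large $k$. Applying (8) to the perturbed density gives $\limsup K^f_{N,\beta}<K^f$, for every $\beta>0$. ∎

## Conclusions

The ground-state transition of [2] persists under time averaging at every temperature, but its finite jump becomes a logarithmic divergence. Its independence of $\beta$ persists through the singular term and no further. Rotational symmetry, automatic in the static problem, here rests on the fixed spectrum of $z\,d/dz$ and can fail for other observables.

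We have not proved that $K_{N,\beta}$ converges when $\beta>2\sqrt2$. Since $\Lambda_N$ decreases with $\beta$, the values of $\beta$ for which (3) is exact for all $s$ form an interval. Theorem 1 places its endpoint in $[2\sqrt2,4]$, and we have not located it more precisely. It would also be interesting to find the non-radial minimizers beyond the threshold of Theorem 3.
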